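# AN INVERSE-FUNCTION THEOREM FOR $f(x)+K$ WITH A SHARP BOUND ON THE NONCOMPACTNESS OF THE REMAINDER

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robinson's theorem on $f(x)+K$, where $f$ acts between Banach spaces, $K$ is a closed convex cone and the linearization at $x_0$ is onto, is extended to continuous functions $f$ which are Fréchet differentiable at $x_0$ alone. It suffices that the local noncompactness constant of the remainder, multiplied by the norm of the inverse linearization, be less than $1/\gamma=0.2784\ldots$, where $\gamma\log\gamma=\gamma+1$. No larger number works for all Banach spaces. When the range space is separable, Robinson's own hypotheses yield a continuous local right inverse which is Lipschitzian for the Hausdorff measure of noncompactness. We apply the first result to Pareto multipliers.

## 1. Introduction

Let $f$ map an open subset of a Banach space $X$ into a Banach space $Y$, let $K\subset Y$ be a closed convex cone, and put $F(x):=f(x)+K$. Robinson [16, Theorem 1] showed that $F$ carries balls about $x_0$ onto sets containing proportional neighborhoods of $F(x_0)$. He assumed that $f'(x_0)X+K=Y$, that $f$ is differentiable near $x_0$, and that $f'$ is continuous at $x_0$. The last two assumptions give a small Lipschitz constant to the remainder
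$$\rho(x):=f(x)-f(x_0)-f'(x_0)(x-x_0).$$

Two ways of handling such a remainder are well established. Iteration allows any Lipschitz constant $\ell$ with $M\ell<1$, where $M$ is the norm of the inverse linearization ([13], [7]). Compactness allows remainders which are not Lipschitzian at all. Thus Halkin [14] needed only continuity of $f$ and differentiability at $x_0$ when $Y$ is finite-dimensional; see [4] and [17] for later results of this kind under assumptions of finite dimension. Compact perturbations of a linear surjection can be treated by Schauder's theorem [10].

Darbo's fixed-point theorem [6] unites the two methods if $f'(x_0)$ has a bounded linear right inverse. In Robinson's setting, however, even a Lipschitzian right inverse may be lacking: a linear surjection onto a separable space has one only if its kernel is complemented [11]. The continuous right inverses of [2], [8] and [9] come with no estimate of the kind that Darbo's theorem requires.

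We show here that the two methods can nevertheless be united, and we find the exact price. Let $\gamma=3.5911\ldots$ be the root of
$$\gamma\log\gamma=\gamma+1.$$
Suppose that $f$ is continuous, that it is Fréchet differentiable at $x_0$, and that $f'(x_0)X+K=Y$. Let $\kappa$ be the local Lipschitz constant of $\rho$ with respect to the Hausdorff measure of noncompactness. Then linear covering at $x_0$ holds whenever
$$M\kappa<1/\gamma,$$
and $M$ may even be replaced by an essential norm (Theorem 2). Robinson's hypotheses and Halkin's each give $\kappa=0$. The threshold is $1$ in the theorems of Graves and of Darbo, but here the conclusion can fail when $M\kappa=1/\gamma$, even with $K=\{0\}$ (Theorem 3).

Theorem 1 is a version with explicit radii, which contains Robinson's theorem together with its constants. For a Lipschitzian remainder and separable $Y$ it also provides the missing right inverse, again with the best constant. In §4 we obtain a multiplier rule for operator constraints which are differentiable only at the optimal point and satisfy a similar noncompactness bound.

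## 2. A lemma on finite-dimensional approximation

All spaces are real. We write $S_X$ for the closed unit ball of $X$, and $d(x,S)$ for the distance from a point to a set.

**Definition.** *The Hausdorff measure of noncompactness $\chi(S)$ of a set $S\subset X$ is the infimum of those $r$ for which $S$ is covered by finitely many balls of radius $r$ with centers in $X$. For a function $h$ from a subset of $X$ into $Y$, we let $[h]$ be the infimum of those $k\ge0$ for which*
$$\chi(h(S))\le k\chi(S)$$
*for all bounded subsets $S$ of the domain. An empty infimum is $+\infty$.*

We use the following standard facts [1]. The function $\chi$ is monotone, subadditive and absolutely homogeneous, and it vanishes exactly on relatively compact sets. It is unchanged by passage to the closed convex hull, and $\chi(S\cup S')=\max\{\chi(S),\chi(S')\}$. Darbo's theorem, in its form for $\chi$, says that a continuous self-map $T$ of a nonempty closed bounded convex subset of a Banach space has a fixed point if $[T]<1$.

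**Lemma.** *Let $\{0\}=Z_0\subset Z_1\subset\cdots$ be finite-dimensional subspaces with dense union in a Banach space $Z$, and let $c>\gamma$. Then there are continuous functions $P_n:Z\to Z_n$ such that, for every $v\in Z$, we have $P_nv\to v$ and*
$$\sum_{j\ge n}\|P_{j+1}v-P_jv\|\le c\,d(v,Z_n)\qquad(n\ge0).\tag{1}$$

**Proof.** Put $a:=c/\gamma>1$ and $t_n(v):=d(v,Z_n)$. The open sets $\{v\mid \|v-u\|<a\,t_n(v)\}$, $u\in Z_n$, cover $Z\setminus Z_n$. Define $p_n$ there by averaging the points $u$ with a subordinate locally finite partition of unity, and let $p_n$ be the identity on $Z_n$. Then $p_n$ takes values in $Z_n$ and $\|p_nv-v\|\le a\,t_n(v)$. This estimate shows that $p_n$ is continuous at the points of $Z_n$ as well.

For $r>0$ let $n(v,r)$ be the first index $n$ with $t_n(v)\le r$, and put $p(v,r):=p_{n(v,r)}v$. Then $\|p(v,r)-v\|\le ar$. On any interval bounded away from $0$, the function $p(v,\cdot)$ is a step function with finitely many steps. Define
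$$z(v,t):=\frac1{\log\gamma}\int_t^{\gamma t}p(v,r)\,\frac{dr}{r}\quad(t>0),\qquad z(v,0):=v.$$
We have $z(v,t)\to v$ as $t\downarrow0$. Outside a locally finite subset of $(0,\infty)$,
$$\Big\|\frac{\partial z}{\partial t}(v,t)\Big\|=\frac{\|p(v,\gamma t)-p(v,t)\|}{t\log\gamma}\le a\,\frac{\gamma+1}{\log\gamma}=c.$$
Hence $z(v,\cdot)$ has Lipschitz constant $c$ on $[0,\infty)$.

If $v_i\to v$ and $r$ is none of the numbers $t_n(v)$, then $n(v_i,r)=n(v,r)$ for large $i$. By dominated convergence $z$ is continuous in $v$, and so it is jointly continuous. Moreover $z(v,t)\in Z_n$ whenever $t\ge t_n(v)$.

Now put $P_nv:=z(v,t_n(v))$. Since $t_n(v)\downarrow0$, we have $P_nv\to v$. Summing the inequalities $\|P_{j+1}v-P_jv\|\le c\,(t_j(v)-t_{j+1}(v))$ gives (1). ∎

Telescoping approximations along a geometric sequence of accuracies is the method of the fundamental lemma of interpolation theory [5]. Averaging over the phase of that sequence is a device from search theory [3], and the number $\gamma$ also occurs in the minimum latency problem [12].

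## 3. Extension of the inverse-function theorem

Let $A:X\to Y$ be bounded and linear, let $K$ be a nonempty closed convex cone, and suppose that $AX+K=Y$. By [15, Corollary to Theorem 2] there are bounded sets $D\subset X$ with $S_Y\subset A(D)+K$. Taking infima over all such sets, we define
$$M:=\inf_D\ \sup_{x\in D}\|x\|,\qquad m:=\inf_D\ \chi(D).$$
The number $M$ is Robinson's norm of the inverse of the convex process $x\mapsto Ax+K$. We call $m$ the *essential norm* of this inverse. Clearly $m\le M$.

**Theorem 1.** *Let $X$ and $Y$ be Banach spaces, $K\subset Y$ a nonempty closed convex cone, $A:X\to Y$ a bounded linear operator, and $D\subset X$ a set with*
$$S_Y\subset A(D)+K,\qquad D\subset NS_X,\qquad\chi(D)\le\mu.\tag{2}$$
*On the open ball $H$ of radius $\theta$ about $x_0$, let*
$$f(x)=f(x_0)+A(x-x_0)+g(x)+h(x),\qquad F(x):=f(x)+K,$$
*where $g(x_0)=h(x_0)=0$. Suppose that $g$ has Lipschitz constant $\ell$, that $h$ is continuous with $\|h(x)\|\le\eta$ on $H$ and $[h]\le k<\infty$, and that*
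$$N\ell+\gamma\mu k<1.\tag{3}$$

(a) *If $0<r\le\theta$ and*
$$N\big(d(y,F(x_0))+\gamma\eta\big)<(1-N\ell)\,r,$$
*then $y\in F(x)$ for some $x$ with $\|x-x_0\|<r$.*

(b) *Suppose that $h=0$ and that $Y$ is separable. If $L>\gamma/(1-N\ell)$, $\delta>0$ and $LN\delta<\theta$, then there is a continuous function $s:f(x_0)+\delta S_Y\to H$ with*
$$y\in F(s(y)),\qquad\|s(y)-x_0\|\le LN\|y-f(x_0)\|,\qquad[s]\le L\mu.$$

**Proof.** We may assume that $x_0=0$ and $f(0)=0$. Replacing $D$ by the closed convex hull of $D\cup\{0\}$ preserves (2). After this replacement, the sets $tD$ increase with $t\ge0$ and $tD+t'D=(t+t')D$.

Write $f_1:=A+g$. Fix $c>\gamma$ and $\varepsilon\in(0,1-N\ell)$, and put $\lambda:=(1-N\ell-\varepsilon)^{-1}$. We shall later take $c$ near $\gamma$ and $\varepsilon$ near $0$.

*Step 1. Lifting one increment.* This is the iteration of Graves, made continuous as in [2]. Take a locally finite partition of unity $\{\phi_i\}$ on the unit sphere of $Y$, with $\phi_i$ supported within distance $\varepsilon$ of a unit vector $u_i$. Choose $d_i\in D$ with $u_i\in Ad_i+K$, and put
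$$b(w):=\|w\|\sum_i\phi_i(w/\|w\|)\,d_i,\qquad\pi(w):=\|w\|\sum_i\phi_i(w/\|w\|)\,u_i,$$
with $b(0):=0$ and $\pi(0):=0$. These functions are continuous, and
$$b(w)\in\|w\|D,\qquad\pi(w)\in Ab(w)+K,\qquad\|w-\pi(w)\|\le\varepsilon\|w\|.$$

For $(x,w)$ in the open set $\Omega:=\{(x,w)\mid\|x\|+\lambda N\|w\|<\theta\}$, let $\xi_0:=x$, $w_0:=w$, and
$$\xi_{j+1}:=\xi_j+b(w_j),\qquad w_{j+1}:=w_j-\pi(w_j)+g(\xi_j)-g(\xi_{j+1}).$$
By induction, $\|w_j\|\le(\varepsilon+N\ell)^j\|w\|$ and $\xi_j\in x+\lambda\|w\|D\subset H$. Also
$$\big(f_1(\xi_j)+w_j\big)-\big(f_1(\xi_{j+1})+w_{j+1}\big)=\pi(w_j)-Ab(w_j)\in K.$$
The $\xi_j$ converge locally uniformly to a continuous function $R:\Omega\to H$. Since $K$ is a closed convex cone, summation gives
$$f_1(x)+w\in f_1(R(x,w))+K,\qquad R(x,w)\in x+\lambda\|w\|D.\tag{4}$$

*Step 2. Lifting the approximations.* Let $Z$ be a closed separable subspace of $Y$, and choose $Z_n$ and $P_n$ as in the lemma. Let $a\in H$ and $\delta\ge0$ satisfy $\|a\|+\lambda cN\delta<\theta$. For $v\in\delta S_Z$ define
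$$s_0(v):=a,\qquad s_{n+1}(v):=R\big(s_n(v),\,P_{n+1}v-P_nv\big).$$
By (1) with $n=0$, the increments have total length at most $c\|v\|$. Hence, by (4), all the arguments of $R$ lie in $\Omega$, and $s_n(v)$ converges to a point $s(v)\in H$ with
$$f_1(a)+v\in f_1(s(v))+K,\qquad s(v)\in s_n(v)+\lambda c\,d(v,Z_n)D\quad(n\ge0).\tag{5}$$
The functions $d(\cdot,Z_n)$ tend to zero uniformly on compact sets, so $s$ is continuous.

The point $s_n(v)$ is a continuous function of the first $n$ increments. These range in the compact set of $n$-tuples from $Z_n$ whose norms sum to at most $c\delta$. Therefore the closure $Q_n$ of $s_n(\delta S_Z)$ is compact.

Let $\chi_Z$ denote the measure of noncompactness of the space $Z$. For nonempty $S\subset\delta S_Z$ put $\tau_n:=\sup_{v\in S}d(v,Z_n)$. Then
$$s(S)\subset Q_n+\lambda c\,\tau_nD,\qquad\lim_n\tau_n\le\chi_Z(S).\tag{6}$$
The inclusion comes from (5). The inequality holds because the centers of any finite cover of $S$ in $Z$ can be approximated from a single $Z_n$.

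To prove (b), take $Z=Y$ and $a=0$, and arrange that $\lambda c\le L$. The first two assertions follow from (5) with $n=0$, and the third follows from (6).

*Step 3. Reduction to separable subspaces.* We turn to (a). Choose $c$ and $\varepsilon$, numbers $\mu'>\mu$ and $k'>k$, and a point $v_0\in y-K$, so that
$$\lambda c\mu'k'<1,\qquad\lambda N(\|v_0\|+c\eta)<r.$$
Put $a:=R(0,v_0)$. Then $y\in f_1(a)+K$ and $\|a\|\le\lambda N\|v_0\|$. Choose a finite set $E$ with $D\subset E+\mu'S_X$.

We claim that there are closed separable subspaces $W\subset X$ and $Z\subset Y$ such that:

(i) $W$ contains $a$, $E$, and $R(\Omega\cap(W\times Z))$;

(ii) for all $x$ in a dense subset of $W$ and all rational $t>0$, the set $h((x+tS_X)\cap H)$ is covered by finitely many balls of radius $k't$ with centers in $Z$.

Indeed, such covers exist with centers in $Y$, because $[h]<k'$. Start with $W^0:=\operatorname{span}(E\cup\{a\})$ and $Z^0:=\{0\}$. Let $W^{j+1}$ be the closed span of $W^j$ and the separable set $R(\Omega\cap(W^j\times Z^j))$. Let $Z^{j+1}$ be the closed span of $Z^j$ and the centers of one such cover for each rational $t>0$ and each $x$ in a countable dense subset of $W^j$. The closures of $\bigcup W^j$ and $\bigcup Z^j$ satisfy (ii). They satisfy (i) because $\Omega$ is open and $R$ is continuous.

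From (ii) we obtain:

(iii) if $Q\subset W$ is compact and $t'>t\ge0$, then $h((Q+tS_X)\cap H)$ is covered by finitely many balls of radius $k't'$ with centers in $Z$.

Taking $t=0$ and letting $Q$ be a point, we see that $h(W\cap H)\subset Z$.

*Step 4. The fixed point.* Apply Step 2 to these $Z$ and $a$, with $\delta=\eta$. By (i), the sets $Q_n$ and the values of $s$ lie in $W$. Thus
$$T(v):=-h(s(v))$$
is a continuous self-map of $\eta S_Z$. For nonempty $S\subset\eta S_Z$, (6) gives
$$s(S)\subset(Q_n+\lambda c\tau_nE)+\lambda c\tau_n\mu'S_X.$$
Hence $\chi_Z(T(S))\le\lambda c\mu'k'\tau_n$ by (iii). Letting $n\to\infty$, we get $\chi_Z(T(S))\le\lambda c\mu'k'\chi_Z(S)$.

Darbo's theorem, applied in $Z$, now provides $v=T(v)$. Put $x:=s(v)$. By (5),
$$f_1(a)\in f_1(x)+h(x)+K=F(x),$$
and so $y\in F(x)$. Finally, $\|x\|\le\|a\|+\lambda cN\eta<r$. ∎

To recover [16, Theorem 1], suppose as there that $M\|f'(x)-f'(x_0)\|\le\beta<1$ on $H$ and that $M\delta\le(1-\beta)\theta$. If $M=0$, then $K=Y$ and there is nothing to prove. Otherwise take $A=f'(x_0)$, $g=\rho$, $\ell=\beta/M$, $h=0$ and $D=NS_X$, and let $N\downarrow M$. For $0<\alpha<1$, part (a) shows that $F(x_0)+\alpha\delta S_Y$ lies in the image of the ball of radius $r$ for every $r\in(\alpha\theta,\theta]$. This range includes Robinson's radius $\alpha(2-\alpha)\theta$.

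We next assume differentiability at $x_0$ only. With $\rho$ as in §1, define
$$\kappa:=\inf_{t>0}\big[\rho|_{x_0+tS_X}\big].$$

**Theorem 2.** *Let $X$ and $Y$ be Banach spaces and $K\subset Y$ a nonempty closed convex cone. Let $f$ be a continuous function from a neighborhood of $x_0\in X$ into $Y$, Fréchet differentiable at $x_0$, with $f'(x_0)X+K=Y$. Let $M$ and $m$ be formed with $A=f'(x_0)$, and put $F(x):=f(x)+K$. Suppose that $\kappa$ is finite and*
$$m\kappa<1/\gamma.$$
*Then for every $L>M$ there is a $\delta>0$ such that*
$$F(x_0+LtS_X)\supset F(x_0)+tS_Y\qquad(0\le t\le\delta).$$

**Proof.** Choose $D$, $N$ and $\mu$ satisfying (2), and $k>\kappa$, so that $\gamma\mu k<1$. Fix $L_1\in(M,L)$. For small $t>0$ the restriction of $\rho$ to $x_0+LtS_X$ has $[\rho]\le k$, and the supremum $e(t)$ of its norm is $o(t)$.

Let $y\in F(x_0)+tS_Y$. By the definition of $M$ there is an $x_1$ with
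$$\|x_1-x_0\|\le L_1t,\qquad y\in f(x_0)+A(x_1-x_0)+K.$$
Thus $d(y,F(x_1))\le e(t)$. Apply Theorem 1(a) on the ball about $x_1$ of radius $r=\theta=(L-L_1)t$, with $g=0$, $h=\rho-\rho(x_1)$ and $\eta=2e(t)$. It yields a solution in that ball as soon as
$$N(1+2\gamma)e(t)<(L-L_1)t.$$
This holds for all small $t$, independently of $y$. ∎

A function with Lipschitz constant $\ell$ has noncompactness constant at most $2\ell$. Hence $\kappa=0$ when $f'$ exists near $x_0$ and is continuous at $x_0$. Also $\kappa=0$ when $\rho$ is compact, and in particular when $Y$ is finite-dimensional.

For a different example, let $x_0=0$ and $f(x)=B(x)x$, where $B$ is any continuous function with values in a norm-compact set of operators. Approximating the operators $B(x)-B(0)$ by finitely many of them gives
$$\chi(\rho(S))\le\sup_{x\in S}\|B(x)-B(0)\|\,\chi(S),$$
so again $\kappa=0$.

Finally, if $K$ has an interior point, then $D$ may be taken to be a single point. In that case $m=0$ and every finite $\kappa$ is allowed.

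We now show that $\gamma$ cannot be lowered in any of these results. Throughout the next theorem $K=\{0\}$.

**Theorem 3.** (a) *For every $k>1/\gamma$ there are separable Banach spaces $X$ and $Y$, a linear surjection $A:X\to Y$ with $\|A\|=M=1$, and a continuous function $G:X\to S_Y$ with $[G]\le k$, such that $Ax\ne G(x)$ for all $x\in X$.*

(b) *This operator $A$ has no continuous right inverse $s$ on a ball about $0$ with $[s]<1/k$.*

(c) *There is a continuous function $f$ between separable Banach spaces, Fréchet differentiable at $0$, such that $f'(0)$ is onto, $M=1$ and $\kappa=1/\gamma$, but the range of $f$ is not a neighborhood of $f(0)$.*

**Proof.** (a) Put $\omega:=1/\gamma$, so that $\omega=e^{-1-\omega}$. For $t\ge0$ we have $t-\omega\le e^{t-\omega-1}=\omega e^t$ and $\omega-t\le\omega$. Thus
$$|t-\omega|\le\omega e^t\qquad(t\ge0).\tag{7}$$
Since $\omega<k$, we can choose $q>1$ so near $1$ that $c:=q/k$ satisfies $\omega c(q-1)<\log q$. Then choose a positive integer $J$ with
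$$J\log q-\omega>\omega c\,\big(1+J(q-1)\big).\tag{8}$$

*The spaces.* Let $\Sigma$ be the set of sequences $\sigma$ of positive integers of length $|\sigma|\le J$, including the empty sequence $\emptyset$. The letter $\tau$ will denote a sequence of length exactly $J$, and $\tau|j$ its initial segment of length $j$. Let $X$ be the space of real families $x=(x_{\tau,j})$, $0\le j<J$, with finite norm
$$\|x\|:=\sum_\tau|x|_\tau,\qquad\text{where}\quad|x|_\tau:=\sum_{j=0}^{J-1}q^{-j}|x_{\tau,j}|.$$
With $e_\sigma$ the unit vectors of $\ell_1(\Sigma)$, define
$$Ax:=\sum_{\tau,j}x_{\tau,j}\,(e_\tau-e_{\tau|j}).$$
This operator is bounded into $\ell_1(\Sigma)$, so its kernel is closed. Let $Y:=A(X)$, with the quotient norm of $X/\ker A$. Then $\|A\|=M=1$, and
$$\|e_\tau-e_{\tau|j}\|_Y\le q^{-j}\qquad(0\le j<J).\tag{9}$$

*The function $G$.* For $n\ge1$ let $a_n(x)$ be the sum of $|x|_\tau$ over those $\tau$ which have an entry $\ge n$. The functions $a_n$ have Lipschitz constant $1$ and decrease pointwise to zero.

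For $1\le i\le J$ choose a continuous nonincreasing function $\psi_i$ which equals $1$ on $[0,cq^{-i}]$ and $0$ on $[cq^{1-i},\infty)$. Put
$$p_{i,1}:=\psi_i\circ a_1,\qquad p_{i,n}:=\psi_i\circ a_n-\psi_i\circ a_{n-1}\quad(n\ge2).$$
For each $i$ these functions are continuous and nonnegative, with sum $1$. If $\chi(S)<cq^{-i}$, then $a_n\le cq^{-i}$ on $S$ for large $n$, so all but finitely many of the $p_{i,n}$ vanish on $S$. Define
$$p_\tau:=\prod_{i=1}^Jp_{i,\tau_i},\qquad G(x):=\sum_\tau p_\tau(x)\,(e_\tau-e_\emptyset).$$
The sum is finite on small balls, so $G$ is continuous. By (9), $G(X)\subset S_Y$.

Let $S$ be bounded, and let $j$ be the number of indices $i\in\{1,\dots,J\}$ with $\chi(S)<cq^{-i}$. These indices are $1,\dots,j$. Hence only finitely many segments $\tau|j$ occur among those $\tau$ for which $p_\tau$ does not vanish on $S$. If $j=J$, then $G(S)$ is relatively compact. If $j<J$, then by (9) the set $G(S)$ lies within $q^{-j}$ of the convex hull of finitely many vectors $e_{\tau|j}-e_\emptyset$, while $\chi(S)\ge cq^{-j-1}$. In both cases
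$$\chi(G(S))\le(q/c)\chi(S)=k\chi(S).$$

*Absence of solutions.* Suppose that $Ax=G(x)$. Let $n_i$ be the first $n$ with $p_{i,n}(x)>0$. Then $a_{n_i}(x)<cq^{1-i}$. For $\sigma\in\Sigma$ let $\nu(\sigma)$ be the largest $j\in\{0,\dots,|\sigma|\}$ such that $\sigma_i\ge n_i$ for all $1\le i\le j$. Then $\nu(\tau)=J$ whenever $p_\tau(x)>0$, and
$$b_i:=\sum_{\nu(\tau)\ge i}|x|_\tau\le a_{n_i}(x)\le cq^{1-i}\qquad(1\le i\le J).\tag{10}$$

Define a bounded function $u$ on $\Sigma$ by
$$u(\sigma):=\begin{cases}\nu(\sigma)\log q&\text{if }\nu(\sigma)=|\sigma|<J,\\ \max\{\nu(\sigma)\log q-\omega,\,0\}&\text{otherwise.}\end{cases}$$
Fix $\tau$ and $0\le j<J$. If $j>\nu(\tau)$, or if $\nu(\tau)=0$, then $u(\tau|j)=u(\tau)$. If $j\le\nu(\tau)$, then $u(\tau|j)=j\log q\ge0$, and (7) gives
$$|u(\tau)-u(\tau|j)|\le\big|(\nu(\tau)-j)\log q-\omega\big|\le\omega q^{\nu(\tau)-j}.$$
Pairing $u$ with $G(x)=Ax$ in $\ell_1(\Sigma)$ and using (10), we obtain
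$$\begin{aligned}J\log q-\omega=\langle u,Ax\rangle&\le\omega\sum_{\nu(\tau)\ge1}q^{\nu(\tau)}|x|_\tau\\&=\omega\Big(b_1+\sum_{i=1}^J(q^i-q^{i-1})b_i\Big)\le\omega c\,\big(1+J(q-1)\big).\end{aligned}$$
This contradicts (8).

(b) If such an $s$ were defined on $\delta S_Y$, Darbo's theorem would give a fixed point of $v\mapsto\delta G(s(v)/\delta)$. Then $x=s(v)/\delta$ would solve $Ax=G(x)$.

(c) Take $k_n\downarrow1/\gamma$, and let $X_n,Y_n,A_n,G_n$ be given by (a). Let $X$ be the $\ell_1$-sum of $\mathbf R,X_1,X_2,\dots$, and form $Y$ in the same way. The surjection $A(t,(x_n)):=(t,(A_nx_n))$ has $M=1$.

Choose continuous functions $\phi_n$ on $\mathbf R$ with $0\le\phi_n(t)\le t^2$, positive exactly on $(1/(n+1),1/n)$. Let $\rho(t,x)$ have $Y_n$-component
$$-\phi_n(t)\,G_n\big(x_n/\phi_n(t)\big)\quad\text{if }\phi_n(t)>0,$$
and let all its other components be zero. The $n$th component is continuous and bounded by $n^{-2}$, so $\rho$ is continuous. Since $\|\rho(t,x)\|\le t^2$, the function $f:=A+\rho$ has $f(0)=0$ and $f'(0)=A$. By (a), it omits the value $(t,0)$ whenever some $\phi_n(t)$ is positive. Its range is therefore not a neighborhood of $0$.

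To estimate $\kappa$, let $S$ be a bounded set on which $|t|<1/n_0$, and let $\varepsilon>0$. On the part of $S$ where all $\phi_n(t)\le\varepsilon$, we have $\|\rho\|\le\varepsilon$. The rest of $S$ splits into finitely many parts, on each of which $a\le\phi_n(t)\le(1+\varepsilon)a$ for a fixed $a>0$ and a fixed $n\ge n_0$. On such a part, the points $x_n/\phi_n(t)$ form a set whose measure of noncompactness is at most $\chi(S)/a$. The image of the part under $\rho$ thus has measure at most $(1+\varepsilon)k_n\chi(S)$.

Letting $\varepsilon\downarrow0$ gives $\chi(\rho(S))\le k_{n_0}\chi(S)$, so $\kappa\le1/\gamma$. Since $m\le1$, Theorem 2 excludes strict inequality. ∎

The balance between the two terms of (3) is also exact. For $0\le\beta<1$, the function $f=(1-\beta)(A-G)$ from part (a) has no zero in $X$. It has the form required in Theorem 1 on every ball about $0$, with $g=-\beta A$ and with $h$ bounded and $[h]\le(1-\beta)k$. The two terms of (3) can then be made arbitrarily close to $\beta$ and $1-\beta$.

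## 4. An application to Pareto multipliers

Robinson used his theorem to derive necessary conditions for Pareto optimality under finitely many constraints, with derivatives continuous at the optimum [16, Theorem 2]. Following his argument, we use Theorem 2 to admit an operator constraint and to require derivatives at the optimum only.

Let $P\subset\mathbf R^l$ be a closed convex cone with $P\ne\{0\}$ and $P\cap(-P)=\{0\}$. A feasible point $x_0$ is a *local Pareto optimizer* of $\varphi$ if no feasible $x$ near $x_0$ has $\varphi(x_0)-\varphi(x)\in P\setminus\{0\}$. We write $P^*$ and $K^*$ for the cones of continuous linear functionals which are nonpositive on $P$ and on $K$.

**Theorem 4.** *Let $X$, $Y$ and $K$ be as in Theorem 2, and let $P$ be as above. Let $\varphi$ and $f$ be continuous functions from a neighborhood of $x_0$ into $\mathbf R^l$ and $Y$, both Fréchet differentiable at $x_0$. Suppose that the constant $\kappa$ of $f$ is finite, and that for some $\mu\ge0$ and some compact set $C\subset Y$,*
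$$S_Y\subset f'(x_0)(\mu S_X)+K+C,\qquad\mu\kappa<1/\gamma.\tag{11}$$
*If $x_0$ is a local Pareto optimizer of $\varphi$ on $\{x\mid0\in f(x)+K\}$, then there are $p\in P^*$ and $u\in K^*$, not both zero, with*
$$\varphi'(x_0)^*p+f'(x_0)^*u=0,\qquad\langle u,f(x_0)\rangle=0.$$

**Proof.** Give products the maximum norm. Put $\mathcal K:=P\times K$ and
$$\Phi(t,x):=\big(\varphi(x),(1+t)f(x)\big).$$
The derivative of $\Phi$ at $(0,x_0)$ is
$$B(t,w)=\big(\varphi'(x_0)w,\ f'(x_0)w+tf(x_0)\big).$$
The remainder has a finite-dimensional first component, and its second component is $(1+t)\rho(x)+tf'(x_0)(x-x_0)$. Its local noncompactness constant is therefore at most $\kappa$.

If the convex cone $B(\mathbf R\times X)+\mathcal K$ is not dense, some nonzero functional $(p,u)$ is nonpositive on it. This functional has all the stated properties.

Suppose then that the cone is dense, and let $\mathcal S$ be the unit ball of $\mathbf R^l\times Y$. By (11),
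$$\mathcal S\subset B(\{0\}\times\mu S_X)+\mathcal K+C'$$
for a compact set $C'$. Given $\varepsilon\in(0,1)$, density provides a finite set $E$ with $C'\subset B(E)+\mathcal K+\varepsilon\mathcal S$. Let $D$ be the closed convex hull of $E+(\{0\}\times\mu S_X)$. Then $\chi(D)\le\mu$ and $\mathcal S\subset B(D)+\mathcal K+\varepsilon\mathcal S$. Iterating this inclusion and summing the resulting series, we get
$$\mathcal S\subset B\big((1-\varepsilon)^{-1}D\big)+\mathcal K.$$
Thus the linearization of $\Phi+\mathcal K$ is onto. Since $\varepsilon$ is arbitrary, its inverse has essential norm at most $\mu$, and Theorem 2 applies.

The point $(\varphi(x_0),0)$ lies in $\Phi(0,x_0)+\mathcal K$. Hence for small $z\in P\setminus\{0\}$ we have
$$(\varphi(x_0)-z,\,0)\in\Phi(t,x)+\mathcal K,$$
where $(t,x)\to(0,x_0)$ as $z\to0$. Once $1+t>0$, the point $x$ is feasible. Moreover $\varphi(x_0)-\varphi(x)\in z+P\subset P\setminus\{0\}$, contrary to the optimality of $x_0$. ∎

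When $Y$ is finite-dimensional, $\kappa=0$ and (11) holds with $C=S_Y$. Theorem 4 therefore contains [16, Theorem 2].
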